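\documentclass[final,twocolumn,times,5p]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Q}{\mathcal Q}
\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}

\title{A Note on Tight Bounds for Equivalence Testing with Pairwise Conditional Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of testing whether two unknown distributions on $N$ elements are equal or $\epsilon$-far, given ordinary samples and samples conditioned on pairs.
We show that the query complexity is $\widetilde\Theta((\log N)^{2/3}/\epsilon^{4/3}+(\log N)^{1/2}/\epsilon^2)$, and that for fixed small $\epsilon$ its exact order is $(\log N)^{2/3}(\log\log N)^{1/3}/(\log\log\log N)^{2/3}$.
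The best previous bounds were $\widetilde O((\log N)^6/\epsilon^{21})$ and $\widetilde\Omega((\log N)^{1/2}/\epsilon^2)$.
\end{abstract}

\begin{keyword}
distribution testing \sep conditional sampling \sep pairwise comparisons \sep query complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

This note is about equivalence testing in the pairwise conditional sampling model of Canonne, Ron and Servedio \cite{crs}.
Two unknown distributions $p$ and $q$ on $[N]$ are accessed through oracles.
At each step a tester, using everything it has seen so far, selects one of them, say $p$.
It then either draws a sample from $p$, or names a pair $\{x,y\}$ and observes the winner of a \emph{comparison}, where
$$
\Pr[x\text{ wins}]=\frac{p(x)}{p(x)+p(y)}.
$$
On a pair of mass zero the oracle may toss a fair coin or report failure; our results hold under both conventions.
With probability at least $2/3$, the tester must accept if $p=q$ and reject if the total variation distance $\tv(p,q)$ exceeds $\epsilon$.
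Let $\Q(N,\epsilon)$ be the smallest worst-case number of queries of such a tester, counting both samples and comparisons.

With samples alone the complexity is $\Theta(N^{2/3}/\epsilon^{4/3}+N^{1/2}/\epsilon^2)$ \cite{cdvv}.
If one may condition on arbitrary sets \cite{crs,cfgm}, then for fixed $\epsilon$ it is $\widetilde\Theta(\log\log N)$ \cite{fjops,cck,afl}, and $\widetilde\Theta(\log N)$ for non-adaptive testers \cite{kamath}.
For pairs, \cite{crs} proved $\Q(N,\epsilon)=\widetilde O((\log N)^6/\epsilon^{21})$, and we know of no later improvement.
The known lower bounds come from the easier problem in which $q$ is given explicitly.
For that problem \cite{crs} proved $\Omega(\sqrt{\log N/\log\log N})$, and Narayanan \cite{narayanan} showed that the answer is $\widetilde\Theta(\sqrt{\log N}/\epsilon^2)$.
The exponent of $\log N$ in $\Q(N,\epsilon)$ was thus only known to lie between $1/2$ and $6$.

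Our first result determines the exponents of both parameters.
Throughout we write
$$
n=\ln N,\qquad \lambda=\ln\ln N .
$$

\begin{theorem}\label{thm:main}
Let $F=n^{2/3}\epsilon^{-4/3}+n^{1/2}\epsilon^{-2}$.
There is an absolute constant $C$ such that, for all sufficiently large $N$ and all $N^{-1/10}\le\epsilon\le1/6$,
$$
\frac1C\left(\frac{n^{2/3}}{\lambda^{1/3}\epsilon^{4/3}}+\frac{n^{1/2}}{\epsilon^2}\right)\le \Q(N,\epsilon)\le CF\ln^3F .
$$
\end{theorem}

When $\epsilon$ is fixed we also remove the remaining gap.

\begin{theorem}\label{thm:sharp}
For every fixed $\epsilon\in(0,1/6]$, as $N\to\infty$,
$$
\Q(N,\epsilon)=\Theta\left(\frac{(\log N)^{2/3}(\log\log N)^{1/3}}{(\log\log\log N)^{2/3}}\right).
$$
\end{theorem}

\begin{remark}\label{rem:sets}
The exponent $2/3$ persists for much larger conditioning sets.
For fixed $\epsilon\le1/6$, a tester that may also condition on any set of size at most $N^{1/5}$ needs $\Omega((n/\lambda)^{2/3})$ queries; see Section~\ref{sec:combine}.
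Sets of polynomial size are therefore necessary for the $\widetilde O(\log\log N)$ bounds of \cite{fjops,afl}.
\end{remark}

Several ingredients come from earlier work.
Grouping elements of similar mass by comparisons is the approach of \cite{crs}, and \cite{mnl} forms such groups after the approximate sort of \cite{sorting}.
Separating a test between groups from a test within groups appears in \cite{crs,narayanan}, and our statistic is that of \cite{cdvv}.
However, a tester with about $n^{2/3}$ queries cannot find a representative for each of the $n$ scales of mass.
We therefore cluster only the sample, and carry out the analysis conditionally on it.

The lower bounds use sets of geometrically growing size, as in \cite{crs}.
On these we place versions of the heavy-and-light instances of \cite{batu,dk}, the order-cancelling perturbations of \cite{dkn}, and the instance of \cite{paninski}.
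The additional work is a simulation that charges the tester separately for sorting its samples and for measuring the distances between them.

The exact order of $\Q(N,\epsilon)$ when $\epsilon$ tends to zero with $N$ remains open; Theorem~\ref{thm:main} gives it up to a factor polylogarithmic in $F$.

\section{Roadmap of the proofs}

For the upper bounds, define
$$
\mu=\frac{p+q}2,\qquad \rho=\frac{p-q}{p+q},\qquad u=\ln p .
$$
We call $u(x)$ the \emph{score} of $x$.
To draw a \emph{point}, we choose a uniform \emph{color} $c\in\{\pm1\}$ and sample $x$ from $p$ if $c=1$ and from $q$ otherwise.
Then $x\sim\mu$ and $\E[c\mid x]=\rho(x)$.

The tester sorts its points by score and groups nearby ones into clusters, without looking at colors.
If $\rho$ varies inside the clusters, the two comparison oracles disagree.
If $\rho$ is nearly constant and nonzero there, colors in a cluster are positively correlated.
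Lemma~\ref{lem:cluster} turns this alternative into a test, and Lemma~\ref{lem:collision} shows that enough points fall into clusters.
This gives the upper bound of Theorem~\ref{thm:main}.

Two savings lead to Theorem~\ref{thm:sharp}.
Sorting costs $O(\lambda)$ queries per point, so we sort only the points in a window of mass $O(1/\lambda)$.
Also, $\lambda$ comparisons can detect that two scores are within distance of order $\ln\lambda$, so there are effectively only $n/\ln\lambda$ scales.

For the lower bounds, Lemma~\ref{lem:simulation} shows that on suitable instances a tester with $T$ queries can locate only $O(T/\lambda)$ of its samples, and can learn exact scores for only $O(T/\lambda^3)$ of them.
Lemmas~\ref{lem:sparse} and~\ref{lem:dense} bound the Kullback--Leibler (KL) divergence obtainable under these restrictions.
Section~\ref{sec:combine} then chooses $T$.

We take $N$ large throughout and omit immaterial rounding.
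The notation $o(1)$ refers to $N\to\infty$.
Implied constants are absolute unless $\epsilon$ is declared fixed.

\section{Proof of the upper bounds}

We may assume that $p$ and $q$ are positive everywhere.
Indeed, once a reported failure is replaced by a fair coin, all oracle probabilities are limits of those for $(1-\eta)p+\eta/N$ and $(1-\eta)q+\eta/N$ as $\eta\to0$.
The acceptance probability of a tester with a bounded number of queries converges with them.
A comparison of an element with itself is a fair coin.
All comparisons use the oracle of $p$, except inside Lemma~\ref{lem:cluster}.

Let $H=\{x:\rho(x)>0,\ p(x)\ge\epsilon/(2N)\}$. Its scores lie in $[-2n,0]$.
The positive part of $\mu\rho=(p-q)/2$ sums to $\tv(p,q)/2$, and elements with $p(x)<\epsilon/(2N)$ contribute at most $\epsilon/4$.
Hence
\begin{equation}\label{eq:H}
\tv(p,q)>\epsilon\quad\Longrightarrow\quad\sum_{x\in H}\mu(x)\rho(x)\ge\frac\epsilon4 .
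\end{equation}

\subsection{Testing a clustered sample}

Consider points $x_i$, some of which are grouped into disjoint \emph{clusters} of size at least two.
Assume that, conditionally on the elements $x_i$ and the clusters, the colors $c_i$ are independent with means $\rho_i:=\rho(x_i)$.
This holds whenever the points are selected and grouped without using their colors.
Let $A$ be the sum of $\rho_i^2$ over the clustered points.

\begin{lemma}\label{lem:cluster}
Suppose there are at most $m$ points and at most $r$ clusters, where $1\le r\le m$.
Let $D\ge0$ and $\gamma=e^{-2D}\sqrt r/(2m)$.
There is a test making $O(\gamma^{-1}\ln^3(2/\gamma))$ comparisons with the following guarantees, each holding with probability at least $0.99$.
\begin{enumerate}
\item[(a)] If $p=q$, it accepts.
\item[(b)] If $A\ge10^5\sqrt r$ and the scores in every cluster differ by at most $D$, it rejects.
\end{enumerate}
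\end{lemma}

The proof needs a test for random pairs of coins, which is an instance of Levin's work investment strategy \cite{goldreich}.

\begin{lemma}\label{lem:coins}
Let $0<\gamma\le1/2$. Suppose we can draw independent random pairs of coins, and let $\Delta$ be the absolute difference of the two biases in a pair.
Then $O(\gamma^{-1}\ln^3(2/\gamma))$ tosses distinguish $\Delta\equiv0$ from $\E\Delta^2\ge\gamma$ with probability at least $0.995$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(2/\gamma)\rceil$. We have
$$
\Delta^2\le\frac\gamma2+\sum_{j=1}^J2^{1-j}\,\ind[\Delta^2>2^{-j}].
$$
So if $\E\Delta^2\ge\gamma$, some $j$ satisfies $\Pr[\Delta^2>2^{-j}]\ge\gamma2^j/(4J)$.

For each $j\le J$ draw $\lceil24J/(\gamma2^j)\rceil$ pairs, and estimate each bias to within $2^{-j/2}/4$ using $O(2^jJ)$ tosses.
There are $2^{O(J)}$ coins in total, so by Hoeffding's inequality all estimates are accurate with probability $0.999$.
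Reject if the two estimates for some pair differ by more than $2^{-j/2}/2$.
With accurate estimates this never happens when $\Delta\equiv0$.
When $\E\Delta^2\ge\gamma$, a pair that forces rejection is drawn with probability at least $1-e^{-6}$.
Each $j$ costs $O(J^2/\gamma)$ tosses.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
With $K$ ranging over the clusters, define
\begin{align*}
Z&=\sum_K\frac1{|K|}\sum_{i,j\in K,\ i\ne j}c_ic_j,\\
V&=\sum_K\frac1{2|K|}\sum_{i,j\in K}(\rho_i-\rho_j)^2 .
\end{align*}
To generate a pair of coins, choose a uniform clustered point $i$ and a uniform member $j$ of its cluster, and compare $x_i$ with $x_j$ under $p$ and under $q$.
The test rejects if $Z\ge20\sqrt r$ or if the test of Lemma~\ref{lem:coins} rejects these coins.
If there is no cluster, it accepts.

Since $|K|\ge2$,
$$
\E Z=\sum_K\Big(1-\frac1{|K|}\Big)\sum_{i\in K}\rho_i^2-V\ge\frac A2-V .
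$$
Expand $Z$ in the centered variables $c_i-\rho_i$. Its linear and quadratic terms are uncorrelated, so
$$
\Var Z\le\sum_K\Bigg(\frac4{|K|^2}\sum_{i\in K}\Big(\sum_{j\in K\setminus\{i\}}\rho_j\Big)^2+2\Bigg)\le4A+2r .
$$
If $p=q$, then $A=V=0$ and $\Pr[Z\ge20\sqrt r]\le1/200$ by Chebyshev's inequality. This proves (a).

For (b), suppose first that $V\le A/4$. Then $\E Z\ge A/4$, and
$$
\Pr[Z<20\sqrt r]\le\Pr[Z<A/8]\le\frac{64(4A+2r)}{A^2}<0.01 .
$$
Now suppose that $V>A/4$, so the random pair satisfies $\E(\rho_i-\rho_j)^2\ge A/(2m)$.
For elements $x,y$ of one cluster, put $a=p(x)/(p(x)+p(y))$ and $b=q/p$.
Then $a(1-a)\ge e^{-D}/4$, and
\begin{align*}
\Delta&=\frac{a(1-a)\,|b(x)-b(y)|}{a\,b(x)+(1-a)\,b(y)},\\
|\rho(x)-\rho(y)|&=\frac{2\,|b(x)-b(y)|}{(1+b(x))(1+b(y))}.
\end{align*}
The first denominator is smaller than the second, so $\Delta\ge e^{-D}|\rho(x)-\rho(y)|/8$.
Thus $\E\Delta^2\ge e^{-2D}A/(128m)\ge\gamma$, and Lemma~\ref{lem:coins} applies.
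\end{proof}

\subsection{Sorting and linking}

Call a point \emph{$w$-paired} if the score of some other point is within $w$ of its own.

\begin{lemma}\label{lem:collision}
Let the points form a Poisson process with intensity $\nu$ on $[N]$.
Let $E\subseteq H$ have $\nu(E)>0$, and suppose its scores are covered by $L$ intervals of length $w$. Set
$$
\Gamma=\frac{\big(\sum_{x\in E}\nu(x)\rho(x)\big)^2}{L+\nu(E)} .
$$
With probability at least $1-20/\Gamma$, the sum of $\rho_i^2$ over the $w$-paired points is at least $\Gamma/2$.
\end{lemma}
\begin{proof}
Partition $E$ into at most $L$ parts $E_a$ according to the intervals.
Let $\nu_a=\nu(E_a)$, let $v_a\le1$ be the $\nu$-average of $\rho^2$ on $E_a$, and let $j_a$ be the number of points in $E_a$.
Put $X_a=j_a\ind[j_a\ge2]$.
Let $Y_a$ be the sum of $\rho_i^2$ over these points if $j_a\ge2$, and zero otherwise.
The $Y_a$ are independent and count only $w$-paired points.

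We have $\E X_a=\nu_a(1-e^{-\nu_a})\ge\nu_a^2/(1+\nu_a)$ and $\E Y_a=v_a\E X_a$.
Two applications of the Cauchy--Schwarz inequality give
$$
\sum_a\E Y_a\ge\sum_a\frac{\big(\sum_{x\in E_a}\nu(x)\rho(x)\big)^2}{1+\nu_a}\ge\Gamma .
$$
If $\nu_a\le1$, then $\E X_a^2\le2\E[j_a(j_a-1)]=2\nu_a^2\le4\E X_a$.
If $\nu_a>1$, then $X_a=j_a-\ind[j_a=1]$ gives $\Var X_a\le2\nu_a+1/2\le4\E X_a$.
Conditioning on $j_a$ and using $\rho^4\le\rho^2$, we get
$$
\Var Y_a\le v_a\E X_a+v_a^2\Var X_a\le5\E Y_a .
$$
Chebyshev's inequality finishes the proof.
\end{proof}

To find the paired points we use the following known result.

\begin{lemma}[Falahatgar et al.\ \cite{sorting}]\label{lem:sort}
Suppose comparisons among at most $m$ items satisfy strong stochastic transitivity and the stochastic triangle inequality.
For each fixed $\eta>0$, there is an algorithm making $O(m\ln m)$ comparisons that, with probability at least $0.99$, orders the items so that each beats every earlier one with probability at least $1/2-\eta$.
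\end{lemma}

Both conditions hold here, because a score advantage $z\ge0$ gives a winning advantage $\frac12\tanh(z/2)$, which is increasing and subadditive.
With $\eta=1/5$ the sorted list satisfies
\begin{equation}\label{eq:sorted}
u(x_i)\le u(x_j)+1\qquad\text{for all }i<j .
\end{equation}
If $i<j$ and $|u(x_i)-u(x_j)|\le w$, then Eq.~\eqref{eq:sorted} shows that $|u(x_{i+1})-u(x_i)|$ and $|u(x_j)-u(x_{j-1})|$ are at most $w+1$.
So every $w$-paired point has a \emph{neighbor in the list} whose score is within $w+1$ of its own.

Both testers will \emph{link} some neighbors in the list.
Each maximal linked run of at least two points is then cut into consecutive pairs, with one triple if its length is odd.
We call these pairs and triples \emph{seeds}. Every point that has a link belongs to a seed.

\subsection{The tester for Theorem~\ref{thm:main}}

Let $s=C_1F$ for a large constant $C_1$.
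Draw a Poisson number of points with mean $s$, and accept immediately if that number exceeds $m=2s$, which has probability $o(1)$.
Sort the points.
With $O(\ln s)$ comparisons we can declare two points \emph{near} or \emph{far} so that, with error probability at most $s^{-2}$, score distance at most $2$ is declared near and distance at least $3$ is declared far.

Link the neighbors that are declared near, and form the seeds.
Then scan the seeds in order.
The \emph{leader} of a cluster is its first point.
A seed joins the current cluster if its first point is declared near the leader, and otherwise starts a new cluster.
Reject if there are more than $r=\min\{s,2n\}$ clusters.
Otherwise apply Lemma~\ref{lem:cluster} with $D=18$.
The number of queries is $O(s\ln^3s)$.

With probability $0.99-o(1)$, Eq.~\eqref{eq:sorted} holds and all declarations are correct.
On this event every clustered point is within distance $9$ of its leader, and every $1$-paired point is clustered.
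Moreover, the scores of successive leaders increase by more than $2$.

If $p=q$, then all scores are at least $-2n$, except with probability at most $s/N=o(1)$.
There are then at most $n+1$ clusters, and also at most $m/2=s$.
By Lemma~\ref{lem:cluster}(a) the tester accepts with probability at least $0.9$.

If $\tv(p,q)>\epsilon$, apply Lemma~\ref{lem:collision} with $\nu=s\mu$, $E=H$ and $w=1$. By Eq.~\eqref{eq:H},
$$
\Gamma\ge\frac{s^2\epsilon^2}{16(2n+s)}\ge2\cdot10^5\sqrt{\min\{s,2n\}}
$$
for large $C_1$.
The last step uses $s\ge C_1n^{2/3}\epsilon^{-4/3}$ when $s\le2n$, and $s\ge C_1n^{1/2}\epsilon^{-2}$ otherwise.
By Lemma~\ref{lem:cluster}(b) the tester rejects with probability at least $0.9$.

\subsection{The tester for Theorem~\ref{thm:sharp}}

In this subsection $\epsilon$ is fixed. For a large constant $C_2$ depending on $\epsilon$, set
$$
\tau=\frac1\lambda,\quad \alpha=\frac{900\tau}{\epsilon},\quad w=\frac{\ln\lambda}3,\quad s=C_2\Big(\frac nw\Big)^{2/3}\lambda^{1/3},
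$$
and let $m=2\alpha s$.
A \emph{filter} is a procedure that keeps a point $x$ with some probability $\phi(x)$, using at most two comparisons.
Write $\mu(\phi)=\sum_x\mu(x)\phi(x)$.

A \emph{run} with filter $\phi$ draws a Poisson number of points with mean $s$ and filters them.
It accepts immediately if more than $2s$ points are to be drawn or more than $m$ are kept.
Otherwise it sorts the kept points, compares each pair of neighbors $\lceil\lambda\rceil$ times, and links them if each wins at least $100$ times.
Finally it applies Lemma~\ref{lem:cluster} with the seeds as clusters, $r=m$ and $D=\lambda/50$.
The cost of a run is
$$
O(s+m\lambda)+n^{0.04+o(1)}\sqrt m=O(s).
$$
If $p=q$, a run accepts with probability at least $0.99$, whatever the filter.

Call $\phi$ \emph{good} if $\mu(\phi)\le\alpha$ and Lemma~\ref{lem:collision}, with $\nu=s\phi\mu$ and some set $E$, gives $\Gamma\ge4\cdot10^5\sqrt m$.
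We claim that a run with a good filter rejects with probability at least $0.9$.
It stops early with probability $o(1)$.
Neighbors at distance more than $\lambda/100$ are linked with probability at most $\lceil\lambda\rceil^{100}e^{-\lambda}=o(1/m)$.
Hence all seeds have diameter at most $D$ with probability $1-o(1)$.
For neighbors within distance $w+1$, each expects $\Omega(\lambda^{2/3})$ wins, so they are linked with probability $1-o(1)$.
Given Eq.~\eqref{eq:sorted}, Markov's inequality shows that with probability $1-o(1)$ the seeds retain at least half of the sum of $\rho_i^2$ over the $w$-paired points.
Lemmas~\ref{lem:collision} and~\ref{lem:cluster}(b) now prove the claim.

\begin{lemma}\label{lem:filter}
With $O(\lambda^4)$ queries one can produce $O(1)$ filters such that, if $\tv(p,q)>\epsilon$, one of them is good with probability at least $0.9$.
\end{lemma}
\begin{proof}
For elements $z,z'$, let $\phi_{z,z'}$ be the filter that compares $x$ once with each and keeps it if it wins exactly once.
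This filter is at least $1/2$ on the closed score interval between $z$ and $z'$.
It is at most $2\tau$ at distance more than $\ln\lambda$ from that interval.

Draw $C_3\lambda$ pairs $(z,z')$ from $\mu\times\mu$, where $C_3$ is a large constant.
Try each filter on $\lambda^3$ fresh points, and retain it if it keeps at most a fraction $2\alpha$ of them.
Output the retained filters and the constant filter $\phi\equiv\tau$.

If $\mu(\phi_{z,z'})\le4\alpha$, the closed interval between $z$ and $z'$ has $\mu$-mass at most $8\alpha$.
For each $z$, this happens with probability at most $16\alpha$ over $z'$.
Any other filter is retained with probability $e^{-\Omega(\lambda^2)}$.
So the expected number retained is $O(1)$, and capping it at a suitable constant changes the output with probability at most $0.01$.

Suppose $\tv(p,q)>\epsilon$.
By Eq.~\eqref{eq:H}, the set $H'=\{x\in H:\rho(x)\ge\epsilon/8\}$ has $\mu(H')\ge\epsilon/8$.
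Call $x$ \emph{crowded} if
$$
\mu\{y:|u(y)-u(x)|\le\ln\lambda\}>\tau .
$$

\emph{Case 1: the crowded elements of $H'$ have mass at least $\epsilon/16$.}
Let $E$ be the set of these elements.
A maximal subset of $E$ with score distances greater than $2\ln\lambda$ has fewer than $\lambda$ members, because their neighborhoods are disjoint.
Thus $E$ is covered by $O(\lambda)$ intervals of length $w$.
For the constant filter we obtain $\Gamma=\Omega(s\tau)$, which is much larger than $\sqrt m$. This filter is good.

\emph{Case 2: the uncrowded elements of $H'$ have mass at least $\epsilon/16$.}
Each of them has mass at most $\tau$.
Order them by score and cut them into consecutive pieces of mass between $\tau$ and $2\tau$.
Discarding a remainder, group the pieces into $J\ge\epsilon/(112\tau)$ consecutive triples.
Each triple spans a closed score interval.
No score lies in three of these intervals, since the middle triple would then consist of crowded elements.
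So the intervals have total $\mu$-mass at most $2$ and total length at most $2n$.
At least $J/2$ of them have both mass at most $8/J$ and length at most $8n/J$.

Let $z$ lie in the first piece and $z'$ in the third piece of such a triple.
Since $z$ and $z'$ are uncrowded,
$$
\mu(\phi_{z,z'})\le8/J+2\tau+2\tau\le\alpha .
$$
Take $E$ to be the middle piece.
Then $\sum_{x\in E}\nu(x)\rho(x)\ge s\tau\epsilon/16$, $\nu(E)\le2s\tau$ and $L=O(\tau n/w)$.
As $s=o(n/w)$,
$$
\frac{\Gamma}{\sqrt m}=\Omega\left(\frac{s^{3/2}\tau^{1/2}w}{n}\right)=\Omega\big(C_2^{3/2}\big),
$$
with an implied constant independent of $C_2$.
Hence $\phi_{z,z'}$ is good for large $C_2$, and it is retained with probability $1-o(1)$.
A random pair has this form with probability at least $J\tau^2/2=\Omega(1/\lambda)$.
For large $C_3$, one is drawn with probability at least $0.99$.
\end{proof}

The tester takes a majority vote over a large constant number of runs for each filter, and rejects if any of these votes rejects.
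It is correct with probability at least $2/3$ and makes $O(s)$ queries.
This proves the upper bound of Theorem~\ref{thm:sharp}.

\section{Proof of the lower bounds}

We use Pinsker's inequality, the chain rule for KL divergence, and the standard bound
\begin{equation}\label{eq:chi}
\kl(P\|P')\le\sum_j\frac{(P(j)-P'(j))^2}{P'(j)} ;
\end{equation}
see \cite[Lemma 3]{cw}, where it is likewise applied to perturbed logit choice probabilities.
The \emph{advantage} of an algorithm between two priors is the absolute difference of its acceptance probabilities under them.

\subsection{The layout}

Let $k=16^d$ be the largest power of $16$ not exceeding $n/(100\lambda)$, and set
\begin{gather*}
G=2^d,\qquad B=8^d,\qquad W=2\lfloor\lambda/\ln\lambda\rfloor,\\
R_0=\lceil\lambda^3\rceil,\qquad R_1=\lceil n^6\rceil .
\end{gather*}
Then $k=GB=\Theta(n/\lambda)$, $d=\Theta(\lambda)$ and $R_0\ge dW^2$.

There are $G$ \emph{groups}, indexed by $g\in\{0,1\}^d$.
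Each group has $B$ \emph{units}, and each unit has $W$ \emph{levels}.
Level $(g,i,l)$ has \emph{height} $l\in[W]$.
Put $f(l)=1$ for $l\le W/2$ and $f(l)=-1$ otherwise; this divides each unit into two \emph{halves}.

The levels are disjoint subsets of $[N]$, ordered lexicographically.
The first has $\lceil N^{1/2}\rceil$ elements.
Each later level is $R_0$ times as large as the preceding one if they lie in the same half, and $R_1$ times as large otherwise.
Since $k(W\ln R_0+2\ln R_1)\le20k\lambda\le n/5$, the levels contain at most $N^{3/4}$ elements in total.

An \emph{instance} consists of distributions $P_g^+$ and $P_g^-$ on $[B]\times[W]$ for every $g$.
The distribution $p$ spreads mass $P^+_g(i,l)/G$ evenly over level $(g,i,l)$, and $q$ does the same with $P_g^-$.
The domain is then relabeled by a uniformly random permutation.
Note that $\tv(p,q)$ is the average of $\tv(P_g^+,P_g^-)$ over the groups.

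Fix a query budget $T$ with $k^{1/2}\le T\le nN^{1/5}$.
We call an instance \emph{regular} if $p$ and $q$ have the same support and each of them satisfies two conditions:
\begin{enumerate}
\item[(i)] within each half, all levels of positive mass have equal mass;
\item[(ii)] every ratio $\kappa$ of two positive level masses satisfies $T(\kappa-1)^2\le n^5$.
\end{enumerate}

\subsection{The simulation argument}

A \emph{restricted algorithm} accesses an instance by two operations.
A \emph{draw} selects $g$ and a sign, and creates a point $(i,l)$ from $P_g^+$ or $P_g^-$.
It reveals the unit $i$ and whether $l$ is below, equal to or above the height of each earlier point in that unit.
An \emph{exposure} reveals the height of a point already drawn.
At most $t:=2T/G$ draws are allowed in any one group.

\begin{lemma}\label{lem:simulation}
For every tester with $T$ queries there is a restricted algorithm with at most $600T/d$ draws and $200T/R_0$ exposures whose acceptance probability is within $0.02+o(1)$ of the tester's on every regular instance.
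\end{lemma}
\begin{proof}
\emph{Step 1: labels.}
Generate the relabeling lazily, as elements are sampled and labels are named.
Some element is sampled twice with probability at most $T^2N^{-1/2}=o(1)$.
Some label that the tester names without having sampled it falls in a level with probability at most $4TN^{-1/4}=o(1)$.
At a cost of $o(1)$ we may therefore pass to the following experiment.
Each sample receives a uniform unused label and a hidden level with the correct law.
Every other named label has mass zero.
Only comparisons between two samples now depend on hidden information.

\emph{Step 2: comparisons.}
Consider samples in levels of sizes $M\le M'$.
Let $z=M/M'$, and let $\kappa$ be the mass of the second level divided by that of the first.
The second sample wins with probability $\kappa z/(1+\kappa z)$.
Replace this probability by $z/(1+z)$, for both oracles.
Within a half nothing changes, by (i).
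Otherwise $z\le1/R_1$, and by Eq.~\eqref{eq:chi} the divergence between the two answers is at most
$$
\frac{z(\kappa-1)^2}{(1+\kappa z)^2}\le\frac{(\kappa-1)^2}{R_1}.
$$
Condition on the hidden levels of the first $T$ samples of each distribution.
By (ii) the divergence between the two transcripts is at most $1/n$, so the replacement costs $o(1)$.

\emph{Step 3: delayed decisions.}
We simulate the resulting experiment by a randomized form of the binary-tree adversary for sorting (cf.\ \cite{ak}).
For each sample we store a prefix of its group label, initially empty, and generate further uniform bits only when needed.
To \emph{open} a sample, we complete its group label and perform the corresponding draw. Each sample is opened at most once.

Declare each comparison \emph{rare} independently with probability $1/R_0$.
In a rare comparison, open and expose both samples.
If their levels coincide, toss a fair coin.
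Otherwise let the later level win with probability $R_0z/(1+z)$, which is at most one.

In an ordinary comparison, extend the shorter of the two prefixes by one bit, breaking ties arbitrarily.
Repeat this for as long as one is a prefix of the other and they are not both complete.
If the groups turn out to be equal, open both samples.
The order of the two levels is now known.
Let the earlier level win, and toss a fair coin if the levels coincide.
Together the two rules give exactly the probabilities of Step 2.

It remains to count operations.
Extending a strictly shorter prefix separates the two prefixes with probability $1/2$.
An extension at equal lengths is followed by one of this kind.
So an ordinary comparison generates at most $4$ bits in expectation.
An opened sample either took part in a rare comparison or had all $d$ bits generated in ordinary ones.
The expected number of draws is thus at most $4T/d+2T/R_0\le6T/d$, and that of exposures is at most $2T/R_0$.
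By Markov's inequality, one of the two stated budgets is exceeded with probability at most $0.02$.
Finally, the completed group labels are independent and uniform, and $T/G\ge G$.
Some group receives more than $t$ samples with probability at most $Ge^{-T/(3G)}=o(1)$.
We stop the simulation before it exceeds any budget.
\end{proof}

\subsection{KL divergence with heavy and light units}

\begin{lemma}\label{lem:sparse}
Suppose $n^{-1/4}\le\epsilon\le1/6$ and $\theta:=16T/k$ is at most a sufficiently small absolute constant.
There are two priors on regular instances, the first with $p=q$ and the second with $\tv(p,q)>\epsilon$ with probability $1-o(1)$, with the following property.
If $m\ge n^{1/3}$, every restricted algorithm with at most $m$ draws and $m'$ exposures has advantage
$$
O\left(\epsilon^2\theta\sqrt{m(W^{-1}+\theta)^2+m'}\right)+o(1).
$$
\end{lemma}
\begin{proof}
\emph{The priors.}
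Let $a=16\epsilon\theta$. Each unit independently receives one of three types, which assigns a weight to each height.
\begin{itemize}
\item With probability $\theta/2$ it is a \emph{spike}: one uniformly random height has weight $1$ and the others have weight $0$.
\item With probability $\theta/2$ it is \emph{flat}: each height has weight $1/W$.
\item Otherwise it is \emph{light}: each height has weight $a/W$.
\end{itemize}
Under the first prior, every weight is split equally between the colors $c=\pm1$.
Under the second, each light unit has an independent uniform sign $\sigma$, and color $c$ receives the fraction $(1+c\sigma f(l)/2)/2$ of the weight at height $l$.
The other units are still split equally.
We obtain $P_g^\pm$ by normalizing the weights of color $\pm1$ in group $g$.

If group $g$ has $h$ units that are not light, each color has total weight $(h+a(B-h))/2$ there.
Every positive level mass is at least $a/(2Wk)\ge n^{-2}$, and $T\le n$, so the instance is regular.
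Since $\theta B=8t\ge16G$, with probability $1-o(1)$ every group has $\theta B/2\le h\le2\theta B$.
Under the second prior we then have
$$
\tv(P_g^+,P_g^-)=\frac12\cdot\frac{a(B-h)}{h+a(B-h)}\ge\frac{2\epsilon}{1+4\epsilon}>\epsilon .
$$

\emph{A Poisson pool.}
Generate a Poisson process of colored points whose intensities are the weights, and give each point an independent uniform arrival time in $[0,1]$.
Given the instance, the points of a group, listed by time, form an initial segment of an i.i.d.\ sequence in which each color has probability $1/2$.
Answer a draw by scanning this list, from where the previous scan ended, until the requested color appears.
This produces independent samples from $P_g^\pm$ unless the list runs out.
Since $h\ge4t$, Chernoff bounds show that with probability $1-o(1)$ every list has at least $3t$ points, no group scans more than $3t$, and at most $3m$ points are scanned in total.
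We stop if a list runs out or this total would be exceeded.

We now give the algorithm more information.
The \emph{pattern} of a unit consists of the arrival times of its points and the order of their heights, including ties.
All patterns are revealed at the start; they have the same law under both priors.
Scanning a point reveals all colors in its unit.
Exposing a point reveals all colors and heights in its unit.
The units are independent under each prior, and remain so conditionally on the revealed information.

\emph{One unit.}
Consider the list $((l_1,c_1),\dots,(l_j,c_j))$ of the points of a unit in order of arrival.
The priors agree when $j=0$.
For $j\ge1$, omit the common factor $1/j!$.
The probability of the list under the first prior is then
\begin{multline}\label{eq:density}
(1-\theta)e^{-a}\Big(\frac a{2W}\Big)^j+\frac\theta{2e}\Big(\frac1{2W}\Big)^j\\
+\frac{\theta}{2e}\cdot\frac{\ind[l_1=\dots=l_j]}{2^jW}.
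\end{multline}
Under the second prior, the first term is multiplied by
$$
\psi=\E_\sigma\prod_{b=1}^j\Big(1+\frac{\sigma c_bf(l_b)}2\Big).
$$
Let $\Lambda$ be the likelihood ratio of the second prior to the first.
If $j\le1$ then $\Lambda=1$.
If $j\ge2$, we use $|\psi-1|\le(3/2)^j$ and keep only the second term of Eq.~\eqref{eq:density} in the denominator:
\begin{equation}\label{eq:ratio}
|\Lambda-1|\le\frac{2e}\theta\Big(\frac{3a}2\Big)^j\le\delta,\qquad\text{where }\delta:=\frac{9ea^2}{2\theta}=O(\epsilon^2\theta).
\end{equation}
Our assumption on $\theta$ ensures that $3a/2\le1$ and $\delta\le1/2$.

Let $\bar\Lambda$ be the likelihood ratio when only the pattern and the colors are known.
It is obtained by summing both probabilities over the heights consistent with the pattern.
We claim that
\begin{equation}\label{eq:coarse}
|\bar\Lambda-1|\le\delta',\qquad\text{where }\delta'=O\big(\epsilon^2\theta(W^{-1}+\theta)\big).
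\end{equation}
For $j\ge3$ this follows from the first inequality in Eq.~\eqref{eq:ratio}.
For $j=2$ we have $\psi-1=c_1c_2f(l_1)f(l_2)/4$.
Because $\sum_lf(l)=0$,
$$
\sum_{l_1=l_2}f(l_1)f(l_2)=W,\qquad\sum_{l_1<l_2}f(l_1)f(l_2)=-\frac W2 .
$$
So for each of the three possible orders, the two summed probabilities differ by $O(a^2/W)$.
Under the first prior the sum is $\Omega(\theta)$: for a tie this comes from the spikes, and for a strict order from the flat units.
The quotient is $O(a^2/(\theta W))$, which proves Eq.~\eqref{eq:coarse}.

\emph{The chain rule.}
The first scan in a unit has conditional likelihood ratio $\bar\Lambda$, and by Eq.~\eqref{eq:chi} it contributes at most $\delta'^2$ to the divergence.
The first exposure in a unit comes after a scan and has conditional likelihood ratio $\Lambda/\bar\Lambda$.
Both $\Lambda$ and its conditional average $\bar\Lambda$ lie in $[1-\delta,1+\delta]$, so this exposure contributes at most $16\delta^2$.
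Repeated operations reveal nothing new.
The total divergence is at most $3m\delta'^2+16m'\delta^2$, and Pinsker's inequality gives the lemma.
\end{proof}

\subsection{KL divergence for small $\epsilon$}

\begin{lemma}\label{lem:dense}
Suppose $\epsilon\le1/6$ and $\epsilon^2T\le n$.
There are two priors on regular instances, the first with $p=q$ and the second with $\tv(p,q)>\epsilon$, between which every restricted algorithm with at most $m$ draws has advantage $O(\epsilon^2\sqrt{m(1+T/k)})$.
\end{lemma}
\begin{proof}
Under the first prior all $P_g^\pm$ are uniform.
Under the second, $P_g^-$ is uniform and
$$
P_g^+(i,l)=\frac{1+\beta\sigma_{g,i}f(l)}{BW},
$$
where $\beta=3\epsilon$ and the $\sigma_{g,i}$ are independent uniform signs.
Then $\tv(p,q)=\beta/2>\epsilon$.
Every ratio of level masses satisfies $|\kappa-1|\le12\epsilon$, so the instances are regular.

Expose every point for free.
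Draws from $P_g^-$ carry no information, and we ignore them.
For each unit, let $j$ be the number of points drawn in it so far and $S$ the sum of their values $f(l)$.
A draw selects a uniform unit of its group under both priors.
The next value of $f$ is unbiased under the first prior.
Under the second it has conditional mean
$$
b=\beta\tanh(S\operatorname{artanh}\beta),\qquad|b|\le\min\{1/2,\ 2\beta^2|S|\}.
$$
The height within its half is uniform in both cases.
This draw therefore contributes $-\frac12\ln(1-b^2)\le4\beta^4S^2$ to the divergence of the first prior from the second.

To sum these terms under adaptive sampling, give each unit the potential
$$
\Phi=2jS^2-S^4/6\le6j^2 .
$$
Under the first prior, a draw in the unit increases $\Phi$ by $S^2+2j+11/6\ge S^2$ in expectation.
The total divergence is thus at most $24\beta^4\,\E\sum j^2$, where the sum is over all units at the end.
A group contains at most $t$ drawn points, so each draw increases $\sum j^2$ by at most $1+2t/B=1+4T/k$ in expectation.
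Hence the divergence is at most $24\beta^4m(1+4T/k)$, and Pinsker's inequality applies.
\end{proof}

\subsection{Combining the estimates}\label{sec:combine}

Suppose a correct tester makes at most $T$ queries.
Its advantage between the priors of either lemma is at least $1/3-o(1)$.
By Lemma~\ref{lem:simulation}, a restricted algorithm with $m=600T/d$ and $m'=200T/R_0\le200T/(dW^2)$ has advantage at least $1/4$.
Whenever their hypotheses hold, Lemmas~\ref{lem:sparse} and~\ref{lem:dense} therefore give, respectively,
\begin{align}
\frac{\epsilon^4T^3}{k^2d}\Big(\frac1W+\frac Tk\Big)^2&=\Omega(1),\label{eq:first}\\
\frac{\epsilon^4T}{d}\Big(1+\frac Tk\Big)&=\Omega(1).\label{eq:second}
\end{align}
Let $c_0$ be a small absolute constant.
Each value of $T$ chosen below lies between $k^{1/2}$ and $nN^{1/5}$ for large $N$.

For Theorem~\ref{thm:main}, put
$$
T_1=k^{2/3}d^{1/3}\epsilon^{-4/3},\qquad T_2=(kd)^{1/2}\epsilon^{-2}.
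$$
If $\epsilon^4\ge d/k$, then $T_2\le T_1\le k$ and $\epsilon\ge n^{-1/4}$.
With $T=c_0T_1$, Lemma~\ref{lem:sparse} applies and the left side of Eq.~\eqref{eq:first} is $O(c_0^3)$.
If $\epsilon^4<d/k$, then $T_1\le T_2$.
With $T=c_0T_2$, Lemma~\ref{lem:dense} applies and the left side of Eq.~\eqref{eq:second} is at most $c_0+c_0^2$.
Both cases are contradictions for small $c_0$, so $\Q(N,\epsilon)\ge c_0\max\{T_1,T_2\}$.
Substituting $k=\Theta(n/\lambda)$ and $d=\Theta(\lambda)$ completes the proof of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:sharp}, let $\epsilon$ be fixed and take
$$
T=c_0(kW)^{2/3}d^{1/3}\epsilon^{-4/3}.
$$
Now $T/k=n^{-1/3+o(1)}\le1/W$, so the left side of Eq.~\eqref{eq:first} is at most $4c_0^3$, again a contradiction.
Since $kW=\Theta(n/\ln\lambda)$, we obtain $\Q(N,\epsilon)=\Omega((n/\ln\lambda)^{2/3}\lambda^{1/3})$.
This completes the proof of Theorem~\ref{thm:sharp}.

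Finally, for Remark~\ref{rem:sets}, take $T=c_0k^{2/3}$ and the priors of Lemma~\ref{lem:sparse}.
Step 1 of Lemma~\ref{lem:simulation} remains valid, because at most $TN^{1/5}=o(N^{1/4})$ labels are named.
Given a queried set that contains samples, consider the earliest half in which one of them lies.
The answer falls outside this half with probability at most $Tn^2/R_1\le n^{-3}$.
Inside the half, each sample in the set is chosen with probability proportional to the inverse of its level's size.
A restricted algorithm that draws and exposes every sample therefore simulates the tester with error $o(1)$.
By Lemma~\ref{lem:sparse} with $m=m'=T$, its advantage is $O(c_0^{3/2})+o(1)$, which is less than $1/4$ for small $c_0$.

\end{document}
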